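# Limits of monotone formulas for bounding solutions to the polynomial complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** He, Wu, Luo and Zeng bounded the solutions of the polynomial complementarity problem (PCP) by short formulas that are monotone in the positive and negative parts of the tensor entries. We study how far bounds of this kind can be improved, for fixed order $m$ and large dimension $n$. For $\mathbf q\in\mathbb R^n_{++}$, we find the best monotone lower bound for nonzero solutions and compute it in $n$ deletion steps. For $m\ge3$ and the all-ones vector $\mathbf q$, we prove that the shortest monotone formula coming within any prescribed factor of this bound on partially symmetric tuples has length $2^{\Theta(n)}$. For $m\ge4$, upper bounds also require exponential length, even when the leading tensor is the identity. For fully symmetric tuples whose nonzero tensors have order at least $r$, and the all-ones vector $\mathbf q$, the lower bound has a sharp approximation threshold $r^{1/(r-1)}$. Every larger factor is achieved with length $n^{O(\log n)}$, and every smaller factor requires length $2^{\Omega(n^{1/3})}$. No complexity-theoretic hypothesis is used.

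**Keywords:** polynomial complementarity problem; lower bounds; upper bounds; symmetric tensor; monotone real formula

**Mathematics Subject Classification:** 90C33, 15A69, 68Q17

## 1. Introduction

Let $\Theta=(\mathcal A_1,\dots,\mathcal A_{m-1})$, where $\mathcal A_h$ is a real tensor of order $m-h+1$ and dimension $n$, and let $\mathbf q\in\mathbb R^n$. The polynomial complementarity problem PCP$(\Theta,\mathbf q)$ asks for a vector $\mathbf x$ with

$$
\mathbf x\ge\mathbf 0,\qquad F(\mathbf x):=\sum_{h=1}^{m-1}\mathcal A_h\mathbf x^{m-h}+\mathbf q\ge\mathbf 0,\qquad \mathbf x^\top F(\mathbf x)=0 .
$$

It contains the tensor complementarity problem [1] and was introduced by Gowda [2].

The norms of its solutions have been estimated under various structural assumptions [3–6]. Building on [7], Xu, Ni and Zhang [8] gave an upper bound when $\mathcal A_1$ is an $R_0$-tensor. He, Wu, Luo and Zeng [9] sharpened it to a bound $\kappa_2$ by separating positive from negative entries. They also obtained a lower bound $\omega_1$ for nonzero solutions when $\mathbf q>\mathbf 0$, and showed that both bounds are best when $F$ is represented by a partially symmetric tuple.

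These bounds are assembled from the positive and negative parts of the entries by monotone operations, such as sums, maxima and roots. One can try to refine them further by treating rows separately, combining several rows, or replacing a power by the root of a scalar equation. This raises the question: *how much can all such refinements achieve?*

We allow arbitrary monotone operations and measure a formula by its length when written out in full (Definition 2.2). With $\mathbf e=(1,\dots,1)^\top$ and $m$ fixed, our results are as follows.

1. For $\mathbf q>\mathbf 0$ there is a best monotone lower bound $\omega_*$, and a greedy procedure computes it (Theorem 3.1).
2. For $m\ge3$ and $\mathbf q=\mathbf e$, every monotone formula of length at most $2^{c_mn}$ underestimates by an arbitrarily large factor on some partially symmetric problem for which $\omega_*$ is exact. Here $c_m>0$ and $n$ is large. Length $O(2^nn^m)$ suffices to express $\omega_*$ itself (Theorem 5.1 and Remark 3.1).
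3. For $m\ge4$, the same obstruction holds for upper bounds, with $\mathcal A_1$ the identity tensor and a fixed $\mathbf q$ (Theorem 5.2).
4. For symmetric tuples and $\mathbf q=\mathbf e$, monotone formulas of quasi-polynomial length approximate $\omega_*$ within every factor above $2$ and within no factor below $2$. For a single symmetric tensor of order $m$, the threshold is $m^{1/(m-1)}$ (Theorem 6.1).

The greedy procedure adapts the algorithm for graph cores [10, 11]. Our formulas are the monotone real formulas of Pudlák [12]. Extending work of Raz and McKenzie [13], Bonet et al. [14] proved a lower bound $2^{n^{\varepsilon}}$ in this model for the related generation problem on $n$ points. For Boolean gates, the exponent was made nearly linear in [15], by a method that does not extend to real gates. The search problem behind our proof is a form of local search, for which square-root communication bounds appear in [16]. These results do not supply the linear exponent needed here, so we prove it directly. The threshold in item 4 is modeled on that of Anderson and Mayr [17], who showed that the largest minimum degree of a subgraph can be approximated in parallel within factors above $2$, while factors below $2$ are P-hard.

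Section 2 gives the definitions, and Section 3 determines $\omega_*$. Section 4 proves the combinatorial lower bound. Sections 5 and 6 apply it to partially symmetric and symmetric tuples, and Section 7 concludes.

## 2. Preliminaries

Write $[n]=\{1,\dots,n\}$ and $(a)_+=\max\{a,0\}$. Let $\mathbf e_S$ be the indicator vector of $S\subseteq[n]$, and let $\mathbf e_n=\mathbf e_{\{n\}}$. The identity tensor $\mathcal I$ satisfies $(\mathcal I\mathbf x^{m-1})_i=x_i^{m-1}$. We use $1/0=\infty$ and $1/\infty=0$. Asymptotic constants may depend on $m$.

Row $i$ of a tensor consists of the entries with first index $i$. A tensor is *partially symmetric* if it is invariant under permutations of the other indices, and *symmetric* if it is invariant under all permutations of indices. The partially symmetric tuples form the set $\mathbb{PF}^{[m,n]}$. The tensor $\mathcal A_1$ is an *$R_0$-tensor* if $\mathbf 0$ is the only solution when $F(\mathbf x)=\mathcal A_1\mathbf x^{m-1}$.

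We write $\Theta'\preceq\Theta$ if each entry of $\Theta'$ lies between $0$ and the corresponding entry of $\Theta$.

**Definition 2.1.** *For fixed $\mathbf q$, a lower bound is a function $\omega:\mathbb{PF}^{[m,n]}\to[0,\infty]$ such that $\omega(\Theta)\le\|\mathbf x^*\|_\infty$ for every nonzero solution $\mathbf x^*$ of PCP$(\Theta,\mathbf q)$. For fixed $\mathbf q$ and $\mathcal A_1$, an upper bound is a function $\kappa$ from the tuples in $\mathbb{PF}^{[m,n]}$ with that leading tensor to $[0,\infty]$ such that $\|\mathbf x^*\|_\infty\le\kappa(\Theta)$ for every solution. The bounds are monotone if $\Theta'\preceq\Theta$ implies $\omega(\Theta')\ge\omega(\Theta)$ and $\kappa(\Theta')\le\kappa(\Theta)$, respectively.*

**Definition 2.2.** *A monotone formula is a finite rooted tree whose leaves are variables or constants. Each inner node has $j\le m$ children and applies an arbitrary function $[0,\infty]^j\to[0,\infty]$ that is nondecreasing in each argument. The length is the number of leaves. A monotone formula for $\omega$, or for $\kappa$, is one that computes $1/\omega$, or $\kappa$, from the variables $(a)_+$ and $(-a)_+$, where $a$ runs over the entries of $\Theta$.*

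The operations may depend in any way on $n$, on $\mathbf q$ and, for upper bounds, on $\mathcal A_1$. A repeated subexpression is counted each time it occurs. Any fixed number of nested sums, maxima and minima over polynomially many terms has polynomial length. A bound that has a monotone formula is monotone.

We recall the bounds of [9] in an equivalent form. Let $s^\pm_{ih}$ be the sum of $(\pm a)_+$ over row $i$ of $\mathcal A_h$.

**Theorem 2.1.** [9, Theorem 3.1] *For $\mathbf q\in\mathbb R^n_{++}$, every nonzero solution has norm at least $\omega_1(\Theta)$, where*

$$
\frac1{\omega_1(\Theta)}=\max_{i,h:\ s^-_{ih}>0}\left(\frac{s^-_{i1}+\dots+s^-_{i,m-1}}{\min_jq_j}\right)^{1/(m-h)} .
$$

**Theorem 2.2.** [9, Theorem 4.1] *Let $\mathcal A_1$ be an $R_0$-tensor, and suppose that some other $\mathcal A_h$ is nonzero. Every solution has norm at most*

$$
\kappa_2(\Theta)=\max_{d,\,i,\,\pm}\left(\frac{\sum_{h\ge2}s^\pm_{ih}+(\pm q_i)_+}{\pi(\mathcal A_1)}\right)^{1/(d-1)} .
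$$

*Here $d$ ranges over $m$ and the indices $h\ge2$ with $\mathcal A_h\ne\mathcal O$, and*

$$
\pi(\mathcal A_1)=\min_{\mathbf x\ge\mathbf 0,\ \|\mathbf x\|_\infty=1}\ \max_i\ \max\{x_i(\mathcal A_1\mathbf x^{m-1})_i,\ (-(\mathcal A_1\mathbf x^{m-1})_i)_+\}.
$$

Both bounds have monotone formulas of length $O(n^m)$. The conditions on $h$ and $d$ are expressed by the nondecreasing operation that sends $(u,v)$ to $u$ if $v>0$ and to $0$ otherwise.

## 3. The best monotone lower bound with $\mathbf q\in\mathbb R^n_{++}$

For $S\subseteq[n]$ and $t\ge0$, put

$$
N_i(S,t)=\sum_{j=2}^{m}t^{j-1}\sum_{i_2,\dots,i_j\in S}(-a_{ii_2\dots i_j})_+ ,
$$

where entries with $j$ indices belong to $\mathcal A_{m-j+1}$. Let $t_i(S)$ be the positive root of $N_i(S,t)=q_i$, or $\infty$ if $N_i(S,\cdot)\equiv0$. Enlarging $S$ cannot increase $t_i(S)$. Define

$$
\omega_*(\Theta)=\min_{\emptyset\ne S\subseteq[n]}\ \max_{i\in S}\ t_i(S).\tag{3.1}
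$$

**Theorem 3.1.** *Let $\mathbf q\in\mathbb R^n_{++}$.*

*(i) $\omega_*$ is a monotone lower bound, and every monotone lower bound $\omega$ satisfies $\omega\le\omega_*$. In particular, $\omega_1\le\omega_*$.*

*(ii) Let $S_1=[n]$. For $s\in[n]$, choose $i_s\in S_s$ maximizing $t_i(S_s)$, and put $S_{s+1}=S_s\setminus\{i_s\}$. Then $\omega_*(\Theta)=\min_s t_{i_s}(S_s)$.*

*Proof.* (i) Monotonicity is clear. If a nonzero solution $\mathbf x^*$ has support $S$, then $F_i(\mathbf x^*)=0$ for $i\in S$. Hence $q_i\le N_i(S,\|\mathbf x^*\|_\infty)$ for all $i\in S$, and $\|\mathbf x^*\|_\infty\ge\omega_*(\Theta)$.

Suppose that $t=\omega_*(\Theta)$ is finite and is attained at $S$. Form $\Theta'$ by setting all positive entries and all rows outside $S$ to zero, and then multiplying each row $i\in S$ by $q_i/N_i(S,t)\le1$. Then $\Theta'\preceq\Theta$, partial symmetry is preserved, and $t\mathbf e_S$ solves PCP$(\Theta',\mathbf q)$. Therefore $\omega(\Theta)\le\omega(\Theta')\le t$.

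(ii) Each $t_{i_s}(S_s)$ is one of the maxima in (3.1). Conversely, given $S\ne\emptyset$, let $i_s$ be its first deleted element. Then $S\subseteq S_s$, so $\max_{i\in S}t_i(S)\ge t_{i_s}(S_s)$. □

**Remark 3.1.** The number $1/t_i(S)$ is a nondecreasing function of the $m-1$ coefficients of $N_i(S,\cdot)$. Thus (3.1) gives a monotone formula for $\omega_*$ of length $O(2^nn^m)$. Part (ii) evaluates it by solving only $O(n^2)$ scalar equations.

**Example 3.1.** Let $F(\mathbf x)=(1-x_1^2-Kx_1x_2,\ 1-x_2^2)^\top$ with $K>0$. Theorem 2.1 gives $\omega_1=(1+K)^{-1/2}$. The procedure deletes $2$ and then $1$, and gives $\omega_*=1$. This is the norm of the solution $(1,0)^\top$.

## 4. A lower bound for formulas that detect cores

A *triple system* on a finite set $V$ is a set $E\subseteq V^3$ invariant under exchanging the last two coordinates. A *core* of $E$ is a nonempty set $C\subseteq V$ such that each $i\in C$ has a triple $(i,j,l)\in E$ with $j,l\in C$. A monotone formula $g$ in the indicator variables of the triples *detects cores* if $g(E)>g(E')$ whenever $E$ has a core and $E'$ has none.

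We need two lemmas. The first is the standard passage from formulas to comparison games [18, 19].

**Lemma 4.1.** *Suppose that $g$ detects cores and has length $\Lambda$. There is a decision tree of depth at most $(m+1)\ln\Lambda$ that finds a triple in $E\setminus E'$ whenever $E$ has a core and $E'$ has none. Each query asks whether $f(E)>f(E')$ for a subformula $f$.*

*Proof.* Call a node *active* if its subformula is larger at $E$ than at $E'$. The root is active, and every active inner node has an active child. Maintain an active node and a set of candidate leaves below it that contains the end of every active path from that node to a leaf.

If there are $\ell\ge2$ candidates, descend repeatedly to a child with the most candidates, until at most $m\ell/(m+1)$ lie below the node reached. At least $\ell/(m+1)$ then lie below it. Query this node. If it is active, move to it and keep only its candidates. Otherwise discard its candidates. The number of candidates is multiplied by at most $m/(m+1)$, and the last candidate is an active leaf. □

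Fix the constants

$$
\gamma=2^{-17},\qquad \tau=\gamma/32,\qquad \theta=\tau/16,\qquad \sigma=\tau/64 .
$$

Let $\nu$ be a positive multiple of $2^{48}$, and put $k=\sigma\nu$ and $L=\gamma k$. Then $L$ is a multiple of $8$.

For a $k$-element set $S\subseteq[\nu]$, a *pointer map* $p$ assigns a pair $(p_1(v),p_2(v))\in S^2$ to each $v\in S\cup\{0\}$. We say that $v$ *points to* these two elements. Let $P$ be a set of pointer maps, and let $Q$ be a list of distinct elements of $S\cup\{0\}$ starting with $0$. For $u\in S\setminus Q$, let $Qu$ be the list with $u$ appended, and let $P[u]$ consist of the maps in $P$ under which the last element of $Q$ points to $u$. Define recursively:

- $(P,Q)$ is *$0$-good* if $P\ne\emptyset$.
- $(P,Q)$ is *$d$-open* if $(P[u],Qu)$ is $d$-good for at least $L$ elements $u\in S\setminus Q$.
- $(P,Q)$ is *$(d+1)$-good* if, for every partition $P=P^0\cup P^1$ with empty parts allowed, some $(P^i,Q)$ is $d$-open.

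Thus a good family can survive a binary question and still extend $Q$ in many ways. An empty family is never good or open. The next proof combines a counting argument with the use of depth-first search to find long paths, as in [20].

**Lemma 4.2.** *If $P_{\rm all}$ is the set of all pointer maps on $S$, then $(P_{\rm all},(0))$ is $L/4$-good.*

*Proof.* Suppose not. For every $(P,Q,d)$ with $d\ge1$ and $(P,Q)$ not $d$-good, fix a partition $P=P^0\cup P^1$ witnessing this. Let $G^i$ be the set of $u\in S\setminus Q$ for which $(P^i[u],Qu)$ is $(d-1)$-good. Then $|G^i|<L$.

Given a pointer map $p$, run a depth-first search from $0$. Each call carries a triple $(P,Q,d)$, initially $(P_{\rm all},(0),L/4)$, such that $Q$ is the current stack, $p\in P$, and $(P,Q)$ is not $d$-good. Since $P\ne\emptyset$, we have $d\ge1$. The call at $v$ records the bit $i$ with $p\in P^i$, and then processes $p_1(v)$ and $p_2(v)$ in turn. A value $u$ that is read is *rejected* if it has been visited or lies in $G^i$. Otherwise the search makes a call at $u$ with $(P^i[u],Qu,d-1)$. This preserves the stated conditions, so the stack never has more than $L/4$ elements.

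Stop when the initial call returns, or after $L$ reads. If the last read is accepted, count its call as started. Suppose there were $j$ reads, of which $j_0$ were rejected. Then $j-j_0+1$ calls were started. If the initial call returned, this number equals $j/2$. Otherwise $j=L$, at most $j/2$ calls have returned, and at most $j/4$ are on the stack. In both cases $j_0\ge j/4$.

Now choose $p$ uniformly at random. Fix $j\in[L]$, a string of $j$ bits, and a set $J\subseteq[j]$ with $|J|\ge j/4$. Run the first $j$ reads using this string in place of the recorded bits, and abort if $d$ reaches $0$. At most $j$ bits are needed. No pointer is read twice. Given the previous reads, the next pointer is therefore uniform in $S$, and its set of rejected values is fixed and has size at most $2L$. Hence all reads in $J$ occur and are rejected with probability at most $(2\gamma)^{j/4}=16^{-j}$.

Every $p$ belongs to one of these events. Their total probability is at most $\sum_{j\ge1}4^j16^{-j}<1$, a contradiction. □

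**Theorem 4.1.** *For each $m\ge2$ there is $c>0$ such that, for all sufficiently large $|V|$, every monotone formula that detects cores on $V$ has length greater than $2^{c|V|}$.*

*Proof.* Take the largest admissible $\nu$ with $2\nu+2\le|V|$. We use elements $v$ and $\bar v$ for $0\le v\le\nu$. The other elements of $V$ occur in no triple. Whenever we include a triple, we also include the one with its last two coordinates exchanged.

**Two families of systems.** All our systems contain the triples $(v,\bar v,0)$ for $0\le v\le\nu$.

For a $k$-set $S\subseteq[\nu]$ and a pointer map $p$, the system $Y(S,p)$ also contains $(\bar v,p_1(v),p_2(v))$ for $v\in S\cup\{0\}$. These elements $v$, together with their copies $\bar v$, form a core.

For $b\in[\nu]^L$, put $b_0=0$. Let the *rank* $\rho(v)$ be the largest $t$ with $b_t=v$, or $-1$ if there is none. Besides the common triples, the system $Z(b)$ contains those $(\bar v,j,l)$ with $j,l\in[\nu]$ for which

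$$
\rho(v)=-1\quad\text{or}\quad\max\{\rho(j),\rho(l)\}>\rho(v).
$$

This system has no core. Indeed, a core would contain an unbarred element, and hence $0$. An unbarred element $v$ of largest rank in the core would have $\rho(v)\ge0$. The core would then contain $\bar v$, and hence an element of larger rank.

We show that the tree of Lemma 4.1 has depth greater than $\sigma L/77$. Since $L=\Omega(|V|)$, this proves the theorem. Suppose that its depth is at most $\sigma L/77$. We descend the tree while building a path of increasing rank whose last element has undetermined pointers.

**States.** A *state* consists of:

- a node $w$ of the tree and a list $Q=(u_0,\dots,u_s)$ of distinct elements, with $u_0=0$;
- a family $\mathcal S$ of $k$-sets containing $u_1,\dots,u_s$, with a set $P_S$ of pointer maps for each $S\in\mathcal S$;
- a set $\mathcal B\subseteq[\nu]^\ell$ of *tails*, with a *completion* $\hat b\in[\nu]^L$ ending in $b$ for each $b\in\mathcal B$.

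For all $S\in\mathcal S$, $p\in P_S$ and $b\in\mathcal B$, we require:

(a) the pair $(Y(S,p),Z(\hat b))$ reaches $w$;

(b) under $p$, the element $u_i$ points to $u_{i+1}$ for every $i<s$;

(c) the first $L-\ell$ terms of $\hat b$ consist of $u_1,\dots,u_s$, once each and in this order, interspersed with elements that belong to no member of $\mathcal S$.

The state is *ready* if $w$ has depth $s$ and every $(P_S,Q)$ is $(L/4-s)$-good.

Choose a $k$-set $S$ and $b\in[\nu]^\ell$ uniformly and independently. Write $S\cap b=\emptyset$ if no term of $b$ lies in $S$. Put

$$
\alpha=\Pr[S\in\mathcal S],\qquad\beta=\Pr[b\in\mathcal B],\qquad\mu=\Pr[S\in\mathcal S,\ b\in\mathcal B,\ S\cap b=\emptyset].
$$

Our potential is $\Phi=\mu/(\alpha^{1-\theta}\beta^{2\theta})$. The use of fractional powers to handle comparisons follows an idea of [21]. Since $\mu\le\alpha\beta$ and $2\theta\le1-\theta$,

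$$
\Phi\le\mu^\theta\le1.\tag{4.1}
$$

Start at the root with $Q=(0)$, $\ell=L$, and all sets, maps and tails. This state is ready by Lemma 4.2, and $\Phi=(1-\sigma)^L\ge2^{-2\sigma L}$.

From a ready state at an inner node, we make one comparison step, then some skipping steps, and then one extension step. The last two kinds of step assume

$$
\ell\ge1\quad\text{and}\quad\mu\ge4\cdot2^{-L},\tag{4.2}
$$

which we verify afterwards.

**Comparison step.** First pass to nonempty subfamilies of $\mathcal S$ and $\mathcal B$ that maximize $\Phi$. Let $f$ be the subformula queried at $w$, and put $d=L/4-s-1$.

For $S\in\mathcal S$, let $\xi(S)$ be the least value such that the maps $p\in P_S$ with $f(Y(S,p))\le\xi(S)$ form a $d$-open family. Those with $f(Y(S,p))<\xi(S)$ do not. By goodness, those with $f(Y(S,p))\ge\xi(S)$ therefore form a $d$-open family too.

Let $y$ be a median of $f(Z(\hat b))$ over $\mathcal B$. Use subscripts on $\mathcal S$ and $\mathcal B$ to indicate how $\xi(S)$ and $f(Z(\hat b))$ compare with $y$. Then $\mathcal S\times\mathcal B$ is partitioned into

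$$
\mathcal S_>\times\mathcal B_\le,\qquad\mathcal S_\le\times\mathcal B_\ge,\qquad\mathcal S_>\times\mathcal B_>,\qquad\mathcal S_\le\times\mathcal B_< .
$$

By maximality of $\Phi$ and concavity, the last two parts contribute to $\mu$ at most

$$
\Phi\,(\alpha_>^{1-\theta}+\alpha_\le^{1-\theta})(\beta/2)^{2\theta}\le2^{-\theta}\mu .
$$

One of the first two parts thus contributes at least $(1-2^{-\theta})\mu/2\ge\theta\mu/4$. Keep that part. If it is the first, keep the maps with $f\ge\xi(S)$, so that the answer to the query is always yes. If it is the second, keep the maps with $f\le\xi(S)$, so that the answer is always no. Move $w$ to the corresponding child.

The new potential is at least $\theta\Phi/4=2^{-28}\Phi$. Every remaining $S$ now has a set $G(S)\subseteq S\setminus Q$ of at least $L$ elements $u$ for which $(P_S[u],Qu)$ is $d$-good.

For the next two steps, let $b'\in[\nu]^{\ell-1}$ and $T(b')=\{x:(x,b')\in\mathcal B\}$. Call $b'$ *full* if $|T(b')|\ge(1-\tau)\nu$. With $\eta=|T(b')\setminus S|/\nu$, we have

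$$
\mu=\mathbb E_{S,b'}\big[\eta\cdot\mathbf 1\{S\in\mathcal S,\ S\cap b'=\emptyset\}\big].\tag{4.3}
$$

**Skipping step.** Suppose that the $b'$ which are not full contribute at least half of (4.3). Choose $x_1,x_2\in[\nu]$ uniformly and independently, and put

$$
\mathcal S'=\{S\in\mathcal S:x_1,x_2\notin S\},\qquad\mathcal B'=\{b':T(b')\cap\{x_1,x_2\}\ne\emptyset\}.
$$

Each new tail inherits the completion of some $(x_i,b')\in\mathcal B$. Conditions (a)–(c) are preserved.

To compute $\mathbb E\mu'$, replace $\eta$ in (4.3) by

$$
(1-\sigma)^2-(1-\sigma-\eta)^2=\eta(2-2\sigma-\eta).
$$

The last factor is always at least $1-2\sigma$, and it is at least $1+\tau-2\sigma$ when $b'$ is not full. Hence

$$
\mathbb E\mu'\ge(1+\tau/2-2\sigma)\mu\ge2^{\tau/4}\mu .
$$

Also $\alpha'\le\alpha$ and $\mathbb E\beta'\le2\beta$, so $\mathbb E(\beta')^{2\theta}\le2^{\tau/8}\beta^{2\theta}$ by concavity. Some choice of $x_1,x_2$ therefore has $\mu'>0$ and

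$$
\Phi'\ge2^{\tau/8}\Phi=2^{8\sigma}\Phi .
$$

We make this choice.

**Extension step.** Otherwise, the full $b'$ contribute at least half of (4.3). For a fixed full $b'$, a union bound gives

$$
\Pr_S\big[|S\setminus T(b')|\ge L/2\big]\le\binom{k}{L/2}\tau^{L/2}\le(2e\tau/\gamma)^{L/2}\le2^{-L}\le\mu/4 .
$$

So, with probability at least $\mu/4$, we have $S\in\mathcal S$, $S\cap b'=\emptyset$, $b'$ is full, and $|G(S)\cap T(b')|\ge L/2$. Averaging over $u\in[\nu]$, we find $u$ for which

$$
\mathcal S'=\{S\in\mathcal S:u\in G(S)\},\qquad\mathcal B'=\{b'\text{ full}:u\in T(b')\}
$$

satisfy $\mu'\ge\gamma\sigma\mu/8$. Fullness gives $\beta'\le\beta/(1-\tau)\le2\beta$. Hence $\Phi'\ge\gamma\sigma\Phi/16=2^{-49}\Phi$.

Replace $P_S$ by $P_S[u]$ and $Q$ by $Qu$, and let $b'$ inherit the completion of $(u,b')$. The new state satisfies (a)–(c) and is ready.

**The process reaches a leaf.** There are at most $\sigma L/77$ comparison steps and at most that many extension steps. At any moment, if $a$ skipping steps have been made, then

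$$
\Phi\ge2^{-3\sigma L+8\sigma a}.
$$

By (4.1), $a\le3L/8$, so $\ell\ge L/2$. Since $\theta=4\sigma$, (4.1) also gives $\mu\ge2^{-3L/4}\ge4\cdot2^{-L}$. Thus (4.2) holds throughout, and we arrive at a ready state whose node is a leaf.

The triple output at this leaf is not one of the common triples, so it has the form $(\bar v,j,l)$. Since $\mu>0$, we can choose $S\in\mathcal S$ and $b\in\mathcal B$ with $S\cap b=\emptyset$. For every $p\in P_S$, the triple lies in $Y(S,p)\setminus Z(\hat b)$. Therefore

$$
v\in S\cup\{0\},\qquad\{j,l\}=\{p_1(v),p_2(v)\},\qquad\rho(v)\ge\max\{0,\rho(j),\rho(l)\}.
$$

By (c), the elements of $S\cup\{0\}$ of nonnegative rank are $u_0,\dots,u_s$, in increasing order of rank. By (b), $v=u_s$. Thus $P_S[u]$ is empty for $u\notin\{j,l\}$. But $(P_S,Q)$ is $(L/4-s)$-good with $L/4-s\ge1$, so at least $L\ge8$ of these families are nonempty. This is a contradiction. □

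## 5. Limits of bounds with partially symmetric tensor tuples

We now transfer Theorem 4.1 to the PCP.

**Theorem 5.1.** *For each $m\ge3$ there is $c_m>0$ such that the following holds for all large $n$. Let $\omega$ be a lower bound for $\mathbf q=\mathbf e$ with a monotone formula of length at most $2^{c_mn}$. For every $K>1$ there is $\Theta\in\mathbb{PF}^{[m,n]}$, with $\mathcal A_1$ an $R_0$-tensor, such that PCP$(\Theta,\mathbf e)$ has nonzero solutions, and all of them satisfy*

$$
\|\mathbf x^*\|_\infty=\omega_*(\Theta)=1,\qquad\text{whereas}\qquad\omega(\Theta)\le1/K .
$$

*Consequently, for any finite $C\ge1$, even one depending on $n$, the shortest monotone formula for a lower bound $\omega\ge\omega_*/C$ has length $2^{\Theta(n)}$.*

*Proof.* For a triple system $E$ on $[n-1]$, let $\Theta_E$ be the partially symmetric tuple with

$$
F_i(\mathbf x)=1-x_i^{m-1}-K^2\sum_{j,l:\ (i,j,l)\in E}x_jx_l,\qquad i\in[n].
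$$

Its leading tensor is nonpositive with negative diagonal, so it is an $R_0$-tensor. The vector $\mathbf e_n$ is a solution, and every solution has norm at most $1$.

Suppose that $E$ has no core. Then every nonempty $S\subseteq[n]$ contains an index $i$ having no triple $(i,j,l)\in E$ with $j,l\in S$. For this index $t_i(S)=1$, and all other $t_j(S)$ with $j\in S$ are at most $1$. Hence $\omega_*(\Theta_E)=1$, and every nonzero solution has norm $1$.

If $E$ has a core $S$, then $N_i(S,1/K)\ge1$ for all $i\in S$. Theorem 3.1 gives $\omega(\Theta_E)\le\omega_*(\Theta_E)\le1/K$.

Each variable $(\pm a)_+$ of $\Theta_E$ is a constant or a nondecreasing function of one indicator variable of $E$. If $\omega(\Theta_E)>1/K$ for all $E$ without a core, then the formula for $\omega$ would detect cores. For small enough $c_m$, this contradicts Theorem 4.1. The last assertion follows by taking $K>C$ and using Remark 3.1. □

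**Remark 5.1.** Theorem 2.1 gives $\omega_1(\Theta_E)\ge1/(Kn)$. On the problem found above, $\omega$ therefore improves on $\omega_1$ by at most a factor $n$, however large $K$ is, while the procedure of Theorem 3.1 gives the exact norm.

**Theorem 5.2.** *For each $m\ge4$ there is $c_m>0$ such that the following holds for all large $n$. Let $\kappa$ be an upper bound for $\mathcal A_1=\mathcal I$ and $\mathbf q=-\mathbf e_n$ with a monotone formula of length at most $2^{c_mn}$. For every $K>1$ there is $\Theta\in\mathbb{PF}^{[m,n]}$ with $\mathcal A_1=\mathcal I$ such that $\mathbf e_n$ is the only solution of PCP$(\Theta,\mathbf q)$, whereas $\kappa(\Theta)\ge K$.*

*Proof.* For a triple system $E$ on $[n-1]$, define $\Theta_E$ by

$$
F_i(\mathbf x)=x_i^{m-1}-K^{m-3}\sum_{j,l:\ (i,j,l)\in E}x_jx_l+q_i .
$$

Every solution has $x_n=1$, and the rest of its support is empty or a core. If $E$ has no core, $\mathbf e_n$ is thus the only solution.

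Suppose that $S$ is a core. In the third-order tensor, set the rows outside $S$ to zero, and divide each row $i\in S$ by the number of triples $(i,j,l)\in E$ with $j,l\in S$. The resulting tuple $\Theta'\preceq\Theta_E$ has the solution $K\mathbf e_S+\mathbf e_n$. Hence $\kappa(\Theta_E)\ge\kappa(\Theta')\ge K$.

If $\kappa(\Theta_E)<K$ for all $E$ without a core, the formula would detect cores, contrary to Theorem 4.1. □

**Remark 5.2.** Here $\pi(\mathcal A_1)=1$, so the loss is not caused by the leading tensor. It is caused by the length restriction. To see this, put $D_i(S)=N_i(S,1)+(-q_i)_+$. If $\mathcal A_1=\mathcal I$, a solution with support $S\neq\emptyset$ has $D_i(S)>0$ for all $i\in S$, and its norm is at most $\max\{1,\max_{i\in S}D_i(S)\}$. Maximizing over all sets $S$ with this positivity property gives an upper bound with a monotone formula of length $O(2^nn^m)$. It equals $1$ on the problems produced by Theorem 5.2.

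## 6. A sharp threshold with symmetric tensor tuples

Full symmetry makes a constant factor achievable by much shorter formulas. For $2\le r\le m$, let $\mathbb{SF}^{[m,n]}_r$ be the set of tuples of symmetric tensors in which all tensors of order less than $r$ vanish. The case $r=2$ contains all symmetric tuples, and $r=m$ is the symmetric tensor complementarity problem.

We use Valiant's theorem [22] that the majority of $N$ bits has an AND/OR formula of length $O(N^{5.3})$. Padding with constants and replacing AND and OR by minimum and maximum gives, for every $j$, a monotone formula of polynomial length for the $j$-th largest of $N$ numbers.

**Theorem 6.1.** *Fix $2\le r\le m$ and $\lambda\ge1$, and let $\mathbf q=\mathbf e$. Consider lower bounds $\omega$ satisfying $\omega\ge\omega_*/\lambda$ on $\mathbb{SF}^{[m,n]}_r$.*

*(i) If $\lambda>r^{1/(r-1)}$, some such bound has a monotone formula of length $n^{O(\log n)}$.*

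*(ii) If $\lambda<r^{1/(r-1)}$, every monotone formula for such a bound has length $2^{\Omega(n^{1/3})}$.*

*The implied constants depend on $m$ and $\lambda$.*

*Proof.* (i) We carry out the deletions of Theorem 3.1 in $O(\log n)$ parallel rounds. Since $j^{1/(j-1)}$ decreases with $j$,

$$
\zeta:=\min_{r\le j\le m}\lambda^{j-1}/j>1 .
$$

Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)\zeta>1$. Let $R=n+\dots+n^{m-1}$ be the number of entries in a row of $\Theta$, and put $M=\lceil R/\varepsilon\rceil$.

Set $z_i^0=\infty$. Let $z_i^{s+1}$ be the $(M-R)$-th largest of the $MR$ numbers

$$
\min\left\{\big(M(-a_{ii_2\dots i_j})_+/l\big)^{1/(j-1)},\ z^s_{i_2},\dots,z^s_{i_j}\right\},\tag{6.1}
$$

indexed by the entries of row $i$ and by $l\in[M]$. Choose $s_*=O(\log n)$ with $((1-\varepsilon)\zeta)^{s_*}>n$, and define $1/\omega=\max_iz_i^{s_*}$. Each round multiplies the length by a polynomial in $n$, so this is a monotone formula of length $n^{O(\log n)}$.

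For $t>0$, put $S_s=\{i:z_i^s\ge1/t\}$. By induction, $S_{s+1}\subseteq S_s$. An entry $a=a_{ii_2\dots i_j}$ contributes $\min\{M,\lfloor M(-a)_+t^{j-1}\rfloor\}$ numbers of size at least $1/t$ to (6.1) if $i_2,\dots,i_j\in S_s$, and none otherwise. Consequently,

$$
N_i(S_s,t)\ge1\ \Longrightarrow\ i\in S_{s+1}\ \Longrightarrow\ N_i(S_s,t)\ge1-\varepsilon.\tag{6.2}
$$

If $t=\omega_*<\infty$, the first implication shows that a minimizing set in (3.1) lies in every $S_s$. Thus $\omega\le\omega_*$, and $\omega$ is a lower bound.

Now let $\Theta\in\mathbb{SF}^{[m,n]}_r$ and $t<\omega_*/\lambda$. Let $W_j(S)$ be the sum of $(-a)_+$ over the entries of order $j$ with all indices in $S$, and put

$$
H(S)=\sum_{j=r}^m(\lambda t)^{j-1}W_j(S)/j .
$$

Every nonempty $S$ contains an index $i$ with $N_i(S,\lambda t)<1$. By symmetry, $H(S)-H(S\setminus\{i\})\le N_i(S,\lambda t)$. Induction gives $H(S)\le|S|$ for all $S$. With (6.2), this yields

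$$
(1-\varepsilon)|S_{s+1}|\le\sum_{i\in S_s}N_i(S_s,t)\le H(S_s)/\zeta\le|S_s|/\zeta .
$$

Hence $S_{s_*}=\emptyset$, so $\omega>t$. This proves $\omega\ge\omega_*/\lambda$.

(ii) Choose $\varepsilon\in(0,1)$ such that $1/\varepsilon$ is an integer and $(1+\varepsilon)^2\lambda^{r-1}<r$. We encode a triple system $E$ on $V$ as a weighted $r$-uniform hypergraph. An edge of weight $w$ gives the entry $-w/(r-1)!$ at each ordering of its vertices, and all other entries of the tuple vanish. Then $N_x(S,t)=t^{r-1}\delta_x(S)$ for $x\in S$, where $\delta_x(S)$ is the weighted degree of $x$ in the subhypergraph induced by $S$.

Put $g_0=r/\varepsilon$, $g_{s+1}=\lfloor(1+\varepsilon)g_s\rfloor$ and $u=g_0/\varepsilon$. Let $J$ be the first index with $g_J\ge6|V|^2u/\varepsilon$. The vertices form disjoint groups $X_v^s$ of size $g_s$, for $v\in V$ and $0\le s\le J$, and $U_e$ of size $u$, for $e\in V^3$. Since $g_{s+1}\ge(1+\varepsilon/2)g_s$, there are $O(|V|^3)$ vertices. After adding isolated vertices, we may take the dimension to be $n$, with $|V|=\Omega(n^{1/3})$.

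A *bundle* consists of all edges with prescribed numbers of vertices from given groups, with a total weight shared equally among them. Add the following bundles, summing weights if bundles coincide.

1. For each $v$ and $s<J$: one vertex from $X_v^s$ and $r-1$ from $X_v^{s+1}$, with total weight $g_s$. This contributes degree $1$ in $X_v^s$ and at least $(r-1)/(1+\varepsilon)$ in $X_v^{s+1}$.
2. For each $v$: $r$ vertices from $X_v^J$, with total weight $g_J/r$. This contributes degree $1$.
3. For $e=(i,j,l)\in E$: one vertex from $U_e$ and $r-1$ from $X_i^0$, with total weight $g_0$. This contributes degree $\varepsilon$ in $U_e$ and $r-1$ in $X_i^0$.
4. For $e=(i,j,l)\in E$ and $r\ge3$: $r-2$ vertices from $U_e$ and one each from $X_j^J$ and $X_l^J$ (two distinct vertices if $j=l$), with total weight $ru/(r-2)$. For $r=2$, use instead two bundles of total weight $u$ each, joining $U_e$ to $X_j^J$ and to $X_l^J$. In both cases this contributes degree $r$ in $U_e$.

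All bundles of type 4 together contribute at most $2|V|^2\cdot3u/g_J\le\varepsilon$ to the degree of a vertex of $X_v^J$. The weight of each edge is a constant or a nondecreasing function of one indicator variable of $E$.

Suppose that $E$ has a core $C$. Let $S$ be the union of the groups $X_v^s$ with $v\in C$ and the groups $U_e$ with $e\in E\cap C^3$. Every degree in $S$ is at least $r/(1+\varepsilon)$. By Theorem 3.1,

$$
\omega\le\omega_*\le\big((1+\varepsilon)/r\big)^{1/(r-1)}.\tag{6.3}
$$

Conversely, suppose that all degrees in a nonempty set $S$ exceed $1+\varepsilon$. The contributions listed above give three implications.

- If $S$ meets $X_v^s$ with $s\ge1$, then it meets $X_v^{s-1}$.
- If $S$ meets $X_i^0$, then it meets $U_e$ for some $e=(i,j,l)\in E$.
- If $S$ meets $U_{(i,j,l)}$, then it meets both $X_j^J$ and $X_l^J$.

Hence $\{v:S\cap X_v^0\ne\emptyset\}$ is a core. If $E$ has no core, we therefore have

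$$
\omega\ge\omega_*/\lambda\ge\lambda^{-1}(1+\varepsilon)^{-1/(r-1)}.
$$

By the choice of $\varepsilon$, this exceeds the right side of (6.3). So a monotone formula for $\omega$ detects cores on $V$, and Theorem 4.1 applies. □

## 7. Conclusion

For $\mathbf q>\mathbf 0$, the lower bound of [9] can be improved as far as $\omega_*$, and no further among monotone bounds. This optimum is easy to compute by successive deletions. For $m\ge3$ and $\mathbf q=\mathbf e$, however, a monotone formula that approaches it within any finite factor on partially symmetric tuples needs length $2^{\Theta(n)}$. For $m\ge4$, monotone formulas for upper bounds meet the same exponential obstruction. For symmetric tuples of lowest order $r$ and $\mathbf q=\mathbf e$, the threshold for quasi-polynomial length is $r^{1/(r-1)}$.

The length estimates are asymptotic, and their constants are very small and have not been optimized. We have not settled the endpoint $\lambda=r^{1/(r-1)}$, the best exponent in Theorem 6.1(ii), or the case $m=3$ of Theorem 5.2.
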